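# From Restricted Initialization to a Fractal Trainability Threshold in Variational Quantum Eigensolvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small initial angles are a standard remedy for barren plateaus. For circuits of depth $p$ entangled by CZ gates, angles of order $p^{-1/2}$ are known to suffice. We determine how large the angles may be for the RealAmplitudes ansatz, whose entangler is a CNOT chain. For the bulk terms of the transverse-field Ising model, the critical radius is $\sqrt{\ln p}\,p^{-d/2}$, where $d=\log_2 3$ is the dimension of the Sierpiński gasket. Above this radius, we find the logarithm of the gradient energy up to a constant factor. In particular, at radius $p^{-1/2}$ the gradient energy is $\exp[-\Theta((p\ln p)^{1-1/d})]$. The same critical radius limits the perturbation used by Simultaneous Perturbation Stochastic Approximation (SPSA). A perturbation of size $3/\sqrt p$ already suppresses the mean SPSA signal of every bulk term throughout the box $[-\pi/p,\pi/p]^N$, although the true gradient energy in that box is inverse polynomial.

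## I. Introduction

A variational quantum eigensolver (VQE) can be trained only if its gradients stand out from shot noise. In deep circuits with uniformly random angles they generally do not, which is the barren plateau (BP) phenomenon [1]. A common remedy is to draw the angles from a narrow window around zero. A narrower window explores fewer states, so one would like to know the widest window that works.

Two kinds of guarantee are available. For $p$ layers entangled by CZ gates, Gaussian [2] or uniform [3] angles of width $\Theta(p^{-1/2})$ give local observables an inverse-polynomial gradient energy. Both proofs use the fact that CZ commutes with $Z$. For general circuits, Mhiri et al. [4] prove lower bounds near points with non-negligible curvature along a coordinate, within a radius that shrinks with the number of gates affecting the observable. Their upper bound concerns windows of constant radius. Neither approach locates the shrinking radius at which the remedy stops working.

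This gap appears in Qin's study of SPSA [5], which bounds the cost of the optimizer in terms of the gradient energy. Its simulations restrict the angles to $[-\pi/p,\pi/p]$ on the authority of [3]. The simulated circuit, however, is entangled by a CNOT chain, which the theorem in [3] does not cover. We therefore ask: *how wide is the trainable window of the CNOT-chain ansatz, and how far may SPSA perturb the angles before it loses the signal?*

Pauli operators are known to trace Sierpiński patterns in CNOT circuits [6, 7]. The same geometry sets the correlation length of the classical Newman–Moore model [8]. These facts do not settle the question, because rotations can interrupt the pattern and make it contract. The gradient energy is a sum over exponentially many such histories.

In this paper, we estimate that sum from both sides. For the lower bound, we construct an operator that repeatedly expands and contracts. For the upper bound, we show that every contributing history passes a long sequence of unlikely parity tests, and we count these sequences by a Peierls contour argument. The bounds identify a critical radius of about $p^{-0.792}$, strictly between the radius used in [5] and the CZ radius. We then show that it also governs the SPSA perturbation.

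## II. The Restricted Initialization: Gradient Energy and SPSA Signal

We consider $n$ qubits, $p\ge2$ layers and $N=np$ parameters. Numbering the layers from the output, the ansatz is

$$
U(\theta)=WR_1\,WR_2\cdots WR_p,\qquad R_t=\bigotimes_{j=1}^n e^{-i\theta_{t,j}Y_j/2},
$$

where $W=\mathrm{CNOT}_{n-1\to n}\cdots\mathrm{CNOT}_{1\to2}$. The Hamiltonian is

$$
H=-J\sum_{i=1}^{n-1}Z_iZ_{i+1}-h\sum_{i=1}^nX_i .
$$

For an observable $O$, let $f_O(\theta)=\langle0^n|U^\dagger OU|0^n\rangle$. Its *gradient energy* is $G(O)=\mathbb E\|\nabla f_O\|_2^2$. The angles are independent, identically distributed and symmetric about zero, with

$$
q:=\mathbb E\sin^2\theta_{t,j}\in(0,1/2].
$$

A *term* $P$ is one of the operators $X_i$ or $Z_iZ_{i+1}$. We write $D$ for the number of qubits between its support and the nearer end of the chain, and call $P$ a *bulk term* if $D\ge p$.

### A. Gradient Energy

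We use the standard Pauli-path expansion [9], read as a Markov chain in the spirit of [10]. Encode a Pauli string, up to phase, by $(x,z)\in\mathbb F_2^n\times\mathbb F_2^n$. Starting from $P$, layer $t$ first conjugates by $W$:

$$
x_j\leftarrow x_j+x_{j-1},\qquad z_j\leftarrow\sum_{j'\ge j}z_{j'},\qquad x_0:=0. \tag{1}
$$

The site $(t,j)$ is *active* if qubit $j$ now carries $X$ or $Z$. At an active site, the rotation either keeps the letter, with a factor $\cos\theta_{t,j}$, or *flips* $X\leftrightarrow Z$, with a factor $\pm\sin\theta_{t,j}$.

A *path* is a sequence of these choices. It is *accepted* if $x=0$ after layer $p$. A path with $V$ active sites and $K$ flips has weight $w=q^K(1-q)^{V-K}$. This is its probability when each active site flips independently with probability $q$. Let $\mathcal A_q(P)$ be the probability of acceptance.

**Proposition 1.** *For every term $P$, we have $\mathbb E f_P^2=\mathcal A_q(P)$ and*

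$$
G(P)=\sum_{\text{accepted}}w\left[K\frac{1-q}{q}+(V-K)\frac{q}{1-q}\right]\le\frac Nq\,\mathcal A_q(P). \tag{2}
$$

*Moreover, $G(H)\ge h^2\sum_iG(X_i)$.*

Appendix A contains the proof. Our main result evaluates (2) in terms of the length

$$
\xi(q)=\left(\frac{\ln(1/q)}{q}\right)^{1/d},\qquad d=\log_23 .
$$

**Theorem 1.** *There are absolute constants $q_0,\kappa,C>0$ such that the following holds for all $n$, $p\ge2$ and $q\le q_0$. Every term satisfies*

$$
\mathcal A_q(P)\le N\,q^{\,\kappa\min(p,D)/\xi(q)-C}. \tag{3}
$$

*Every bulk term satisfies*

$$
q^{\,9p/\xi(q)+9}\ \le\ G(P)\ \le\ N^2q^{\,\kappa p/\xi(q)-C-1}. \tag{4}
$$

The proof is in Appendix B. To interpret $\xi$, note that a gasket of height $s$ has about $s^d$ active sites. It survives without a flip with probability about $e^{-qs^d}$, whereas three well-placed flips fold it back to a point. These two costs balance at $s\approx\xi$. Theorem 1 says that a fixed power of $q$ must be paid every $\xi$ layers, and that this payment suffices.

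For asymptotic statements, we let $p\to\infty$ in either of two regimes:

- **(R1)** $P$ is a bulk term and $n\le p^{O(1)}$.
- **(R2)** $n$, $p$ and $D$ are of the same order. This allows $p>n$.

**Corollary 1.** *Let the angles be uniform on $[-a,a]$ or Gaussian with variance $a^2$, where $p^{-O(1)}\le a\le\sqrt{q_0}$. Define*

$$
a_*=\sqrt{\ln p}\;p^{-d/2}.
$$

*In either regime, $G(P)\ge p^{-O(1)}$ if $a=O(a_*)$, and $G(P)\le p^{-\omega(1)}$ if $a/a_*\to\infty$. In (R1), if $a=\Theta(p^{-\gamma})$ with $0<\gamma<d/2$, then*

$$
G(P)=\exp\!\left[-\Theta\!\left(p^{1-2\gamma/d}(\ln p)^{1-1/d}\right)\right]. \tag{5}
$$

See Appendix C. Taking $\gamma=1/2$ shows that the prescriptions of [2, 3], applied to a CNOT chain, leave each bulk term with gradient energy $\exp[-\Theta((p\ln p)^{0.369\ldots})]$.

### B. SPSA Signal

SPSA [11] draws a uniform sign vector $\Delta\in\{\pm1\}^N$ and compares the energies at $\theta\pm c\Delta$. Shot noise has mean zero. Hence, for any number of shots, a term $P$ contributes to the mean gradient estimate through

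$$
\bar g_P(\theta)=\mathbb E_\Delta\!\left[\frac{f_P(\theta+c\Delta)-f_P(\theta-c\Delta)}{2c}\,\Delta\right].
$$

Ohzeki [12] showed that this average damps each Fourier mode according to its degree. Combining that identity with Theorem 1 determines how much signal is left.

**Theorem 2.** *Let $0<c\le\pi/3$.*

1. *In the setting of Corollary 1, $\mathbb E\|\bar g_P\|_2^2\ge p^{-O(1)}$ if $\max(a,c)=O(a_*)$, and $\mathbb E\|\bar g_P\|_2^2\le p^{-\omega(1)}$ if $\max(a,c)/a_*\to\infty$.*
2. *If $0<q\le\min(q_0,1-\cos c)$, then every term satisfies*

$$
\sup_{\|\theta\|_\infty\le q}\|\bar g_P(\theta)\|_\infty\le N\,q^{\,\kappa\min(p,D)/\xi(q)-C-1}. \tag{6}
$$

Appendix D gives the proof. Part 1 shows that a narrow initialization helps SPSA only if the perturbation is also $O(a_*)$.

Part 2 holds at every point of a box, so it applies throughout the projected algorithm SPSA-IHT of [5]. Take $q=\pi/p$ and $3/\sqrt p\le c\le\pi/3$ in (R1). At every projected iterate, all bulk terms together then contribute at most $\exp[-\Omega((p\ln p)^{1-1/d})]$ to the mean gradient estimate, for fixed $J$ and $h$. Additional shots do not change this mean.

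## III. The Simulated Ising Chain

We now draw analytical consequences for the full Hamiltonian simulated in [5].

**Proposition 2.**

1. *If $q\le p^{-d}$, then $G(H)\ge e^{-6}h^2q\,(n-2p)$.*
2. *For every $q\le1/2$, $G(H)\ge h^2(1-q)^p$.*
3. *For angles uniform on $[-\pi/p,\pi/p]$, $|\mathbb E f_H|=O(|J|\,p^{3-d})$, uniformly in $n$.*

The proof is in Appendix E. For large $p$ and $n\ge3p$, part 1 supplies the missing guarantee for the radius $\pi/p$, namely $G(H)=\Omega(h^2n/p^2)$.

Part 2 comes from the single boundary term $X_n$, and it shows that the total gradient energy can be misleading. At radius $p^{-1/2}$ and depth $p=\Theta(n)$, we have $G(H)=\Omega(h^2)$. Yet by (2) and (3), all but $O(n^{0.64})$ of the $2n-1$ terms have superpolynomially small gradient energy.

Part 3 concerns the low starting energy seen in [5] for restricted angles. The ground energy is of order $-n$, so this advantage disappears once $n\gg p^{3-d}\approx p^{1.415}$.

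## IV. Conclusion

The trainable window of the CNOT-chain ansatz has radius $\sqrt{\ln p}\,p^{-(\log_23)/2}$, for both the initial angles and the SPSA perturbation. Here trainability means an inverse-polynomial signal at initialization, which does not imply convergence to the ground state. Our constants are not optimized and give no quantitative prediction for the few-qubit circuits of [5].

Two questions remain. For $p\gg n$, the upper bound (3) holds, but we have no matching lower bound. It would also be useful to know whether other Clifford entanglers have thresholds given by the dimensions of their own fractals.

## Appendix A: Proof of Proposition 1

The unitary $W$ replaces a bit string by its prefix sums. Thus $W^\dagger Z_jW=Z_1\cdots Z_j$ and $W^\dagger X_jW=X_jX_{j+1}$, with $X_{n+1}:=I$. This gives (1). Only strings with $x=0$ have nonzero expectation in $|0^n\rangle$, so

$$
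f_P=\sum_{\text{accepted}}\pm M(\theta),\qquad M(\theta)=\prod_{\sigma\text{ flipped}}\sin\theta_\sigma\prod_{\sigma\text{ active, unflipped}}\cos\theta_\sigma. \tag{A1}
$$

A path is determined by its flip set, and $M$ is odd in exactly the flipped variables. By symmetry of the angles, monomials with different flip sets are orthogonal. So are their derivatives in any fixed variable.

We have $\mathbb EM^2=w$. Differentiation multiplies this second moment by $(1-q)/q$ at a flipped site, by $q/(1-q)$ at any other active site, and by zero elsewhere. This proves (2).

Finally, a flip adds one to $x_j$, and the map on $x$ in (1) is invertible. The flip set of an accepted path therefore determines the $x$-part of its initial string. Hence each $\nabla f_{X_i}$ is orthogonal to the gradients of all other terms, which gives the bound on $G(H)$. ∎

## Appendix B: Proof of Theorem 1

Write $\Lambda=\ln(1/q)$ and $\xi=\xi(q)$.

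**Step 1: The lower bound.** Represent $x$ and $z$ by polynomials in $\zeta$ over $\mathbb F_2$. Away from the right end, (1) multiplies $x$ by $1+\zeta$. If $z$ has even weight, it divides $z$ by $1+\zeta^{-1}$.

Let $s=2^m$, so that $(1+\zeta)^s=1+\zeta^s$. Consider the following *cycle*, starting from $X_i$.

- After $s$ layers the string is $X_iX_{i+s}$. Flip both letters, obtaining $z=\zeta^{i+s}(1+\zeta^{-1})^s$.
- After $s$ more layers the string is $Z_{i+s}$. Flip it to $X_{i+s}$.

The first $s$ rows of Pascal's triangle contain $3^m$ odd entries. The cycle therefore has $2\cdot3^m+1\le3^{m+1}$ active sites. If we omit its last flip, we may stop with $x=0$ after any number of layers in $[s,2s]$.

For $P=X_i$, use $\nu=\lceil p/2s\rceil$ cycles, of which the first $\nu-1$ are complete. There remain $r\in[1,2s]$ layers. Cover them by a stopped cycle whose parameter is the largest power of two not exceeding $\min(r,s)$.

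For $P=Z_iZ_{i+1}$, the first layer produces $Z_{i+1}$. Flip it, and cover the other $p-1$ layers in the same way. Since $D\ge p$, both constructions fit in the chain.

In both cases $2\le K\le3\nu$ and $V-K+1\le3^{m+1}\nu$. By (2) and $1-q\ge e^{-2q}$,

$$
G(P)\ge q^{K-1}\exp(-6q\,3^m\nu). \tag{B1}
$$

Choose $m$ with $3^m\le\Lambda/q<3^{m+1}$. Then $2s>\xi$, so $\nu\le1+p/\xi$, and (B1) is at least $q^{9\nu}$. This is the lower bound in (4).

The upper bound in (4) follows from (2) and (3). The remaining steps prove (3), using the lemmas of Appendix F.

**Step 2: Coordinates and blocks.** Label sites by $(t,k)$, where $k=t-j$. Sets of constant $t$ are *rows*, and sets of constant $k$ are *diagonals*. Let $e(t,k)$ indicate a flip, and let $x(t,k),z(t,k)$ be the bits after layer $t$. All three are zero outside the chain. At each site,

$$
\begin{aligned}
x(t,k)&=x(t-1,k)+x(t-1,k-1)+e(t,k),\\
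z(t,k)&=\textstyle\sum_{k'<k}z(t-1,k')+e(t,k).
\end{aligned} \tag{B2}
$$

The indicator of activity, $y=x+z$, therefore satisfies

$$
y(t,k)=x(t-1,k)+x(t-1,k-1)+\sum_{k'<k}z(t-1,k'). \tag{B3}
$$

Activity at $(t,k)$ depends only on flips at sites with $t'<t$ and $k'\le k$. We may thus reveal the flips in any order compatible with the coordinatewise order.

Now let $m$ be the least integer with $3^{m-1}\ge\Lambda/q$. Put $s=2^m$ and $b=4s$, so that $b\le16\xi$. The *block* $v=(\alpha,\beta)\in\mathbb Z^2$ consists of the sites with $\lceil t/b\rceil=\alpha$ and $\lceil k/b\rceil=\beta$. Set $T=\lfloor p/b\rfloor-1$.

A block is *occupied* if $\alpha\le T$ and it contains an active site. Its *forward triple* and *side triple* are the blocks

$$
v+(12,\delta)\quad\text{and}\quad v+(\delta,12),\qquad\delta\in\{-1,0,1\},
$$

respectively. An occupied block is *stuck* in either of the following cases:

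- $\alpha\le T-12$, and one of its two triples contains no active site.
- $\alpha>T-12$, and $x(p,k)=0$ whenever $|\lceil k/b\rceil-\beta|\le1$.

The *cell* of $v$ is the union of the blocks $v+\{-1,\dots,13\}^2$, restricted to $t\le p$. It contains all sites mentioned in these conditions. We call $v$ *interior* if all coordinate pairs in its cell satisfy $t\ge2$ and $2\le j\le n-1$.

**Step 3: Stuck blocks are unlikely.** We claim that, for $q_0$ small enough, any $r$ distinct interior blocks congruent modulo $15$ satisfy

$$
\Pr(\text{all }r\text{ are stuck})\le q^{r/3}. \tag{B4}
$$

Their cells belong to a common square tiling. Reveal its tiles in lexicographic order. Whether $v$ is stuck is determined once its cell is revealed. It therefore suffices to bound this event by $q^{1/3}$, conditionally on all earlier tiles. We divide part of the cell into slices in one of two ways.

*Inactive forward triple, or $\alpha>T-12$.* In the first case, let $t_0$ be the first row of the forward triple. As slices, take the diagonals with $|\lceil k/b\rceil-\beta|\le1$, in increasing order, restricted to the cell and to $t<t_0$.

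Sum the first equation of (B2) along a slice and substitute into (B3). The condition $y(t_0,k)=0$ then equates the parity of the flips in that slice with a function of earlier slices and tiles. In the second case, use the same diagonals up to $t=p$, with the condition $x(p,k)=0$.

*Inactive side triple.* Let $k_0$ be the second diagonal of the side triple. As slices, take the rows with $|\lceil t/b\rceil-\alpha|\le1$, except the last, restricted to the cell and to $k\le k_0-2$. Order them by increasing $t$.

On the event considered, these rows have no flips on diagonals $k_0-1$ and $k_0$. Substitute these zeros into (B2) and (B3). The condition $y(t+1,k_0)=0$ then equates the parity of the flips in slice $t$ with a function of earlier slices and tiles.

In both constructions, each slice has at most $15b$ sites. The slices also cover the square of radius $2s$ about every site of $v$. If $v$ is occupied, Lemma 2 shows that they contain either a flip or at least $3^{m-1}\ge\Lambda/q$ active sites. By Lemma 3, the conditional probability that $v$ is stuck is at most

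$$
2\left[(1-q)^{\Lambda/q}+30bq\right]\le2q+960\,q\xi .
$$

Since $q\xi=q^{1-1/d}\Lambda^{1/d}$ and $1-1/d>1/3$, this is at most $q^{1/3}$ for small $q$. This proves (B4).

**Step 4: The occupied region spreads except near stuck blocks.** Let $g_1=(2,1)$ and $g_2=(1,2)$. Call $u\in\mathbb Z^2$ *covered* if it lies within Euclidean distance $70$ of an occupied block. We claim that, on an accepted path, if $u$ is covered and $u+g_i$ is not, then a stuck block lies within distance $70$ of $u$.

Choose an occupied $v$ with $|u-v|\le70$, and put $\rho=u+g_i-v$. Then $70<|\rho|\le73$. Also $\rho\cdot g_i>0$, because $|\rho-g_i|<|\rho|$. It follows that one coordinate of $\rho$ is at least $|\rho|/\sqrt5$.

Let $v+\tau$ be any block of the triple displaced by $12$ in that coordinate. Then $|\tau|^2\le145$ and $\rho\cdot\tau\ge(12/\sqrt5-1)|\rho|\ge4|\rho|$. Hence

$$
|\rho-\tau|^2\le|\rho|^2-8|\rho|+145\le4890<70^2 .
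$$

Since $u+g_i$ is not covered, this triple has no occupied block. If $\alpha\le T-12$, it therefore has no active site, and $v$ is stuck. If $\alpha>T-12$, then $v$ is stuck because the path is accepted.

**Step 5: Every accepted path has a long contour.** Put $L=\min(p,D)/b$. If $L<10^4$, then (3) follows from $\mathcal A_q\le1$ by taking $C$ large. Assume $L\ge10^4$.

Let $\mathbb L$ be the lattice generated by $g_1,g_2$. With edges $\pm g_i$, it is a copy of the square grid. Define $\eta(\alpha,\beta)=\alpha-\beta$, so that the sites of a block satisfy $|j-b\eta|<b$. Let $\Omega$ be the finite set of covered points of $\mathbb L$ with

$$
\alpha\ge200,\qquad200\le\eta\le n/b-200. \tag{B5}
$$

Every block within distance $70$ of $\Omega$ is interior.

Follow the rightmost non-identity letter during the first $bL/2$ layers. By (1), it moves right by zero or one qubit per layer, and so stays at least $bL/2$ from both ends. When it is inactive it is a $Y$, and the next layer places an active $X$ immediately to its right. It is therefore active in at least one of any two consecutive layers.

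Its active positions for $bL/4\le t\le bL/2$ give a chain of touching occupied blocks. Join these by a polygonal line, and take the corners of all fundamental parallelograms of $\mathbb L$ that the line meets. Each corner is within distance $6$ of the chain. The corners form a connected set $S\subset\Omega$ of diameter at least $L/5$. Their $\eta$-values are at least $L/3$ from both limits in (B5).

Every finite connected subset of the square grid is surrounded by a simple dual circuit, each edge of which crosses an edge leaving the subset [13]. Apply this to the component of $\Omega$ containing $S$. Call a dual edge *upper* if it separates $u$ in the component from some $u+g_i\notin\Omega$. Orient the circuit so that upper edges point along $g_1$ or $-g_2$. Each upper edge then raises $\eta$ by one, and every other edge lowers it by one.

Call a dual vertex *safe* if $202\le\eta\le n/b-202$. There are two cases.

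- All vertices are safe. The circuit has length at least $L/15$, and exactly half of its edges are upper.
- Some vertex is unsafe. The circuit surrounds $S$, so it also comes within one of an $\eta$-value of $S$. Being closed, it crosses the intervening range of $\eta$ in both directions. It thus contains an arc of safe vertices along which $\eta$ increases by at least $L/4$.

In either case, we obtain a dual walk with $\ell\ge L/15$ distinct edges, only safe vertices, and at least $\ell/2$ upper edges. For each upper edge, the outside point $u+g_i$ satisfies (B5), so it is not covered. Step 4 gives an interior stuck block within distance $70$ of $u$.

**Step 6: Counting.** There are $O(N)$ possible starting vertices and at most $4^\ell$ walks from each. For every upper edge, the number of choices of its stuck block is bounded by an absolute constant. So is the number of edges that one block can serve.

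Passing to the most frequent residue class modulo $15$ leaves at least $\ell/C_1$ distinct congruent blocks, for an absolute constant $C_1$. By (B4), after enlarging $C_1$,

$$
\mathcal A_q(P)\le C_1N\sum_{\ell\ge L/15}\left(C_1\,q^{1/(3C_1)}\right)^\ell .
$$

For $q_0$ small enough, this is at most $Nq^{\kappa'L}$ with an absolute $\kappa'>0$. Since $L\ge\min(p,D)/(16\xi)$, (3) follows. ∎

## Appendix C: Proof of Corollary 1

For both distributions, $q=\Theta(a^2)$ and $q\le a^2\le q_0$.

**Step 1: Below the threshold.** In each regime there is an accepted path with

$$
K\le3,\qquad1\le V=O(p^d). \tag{C1}
$$

In (R1), use Step 1 of Appendix B with $s=2^{\lfloor\log_2p\rfloor}$, so that $\nu=1$.

In (R2), the term $Z_iZ_{i+1}$ becomes $Z_{i+1}$ after one layer. The term $X_i$ becomes $Z_{i+1}$ after two layers, if both letters are flipped in the first. Make no further flips. After $r+1$ more layers,

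$$
z_{i+1-l}=\binom{l+r}{r}\bmod2,\qquad0\le l\le i. \tag{C2}
$$

By Kummer's theorem, this equals one exactly when $l$ and $r$ have no binary digit $1$ in common. There are $3^m$ such pairs in $[0,2^m)^2$. Hence $V=O(\max(n,p)^d)=O(p^d)$.

By (2), a path satisfying (C1) contributes at least $q^4e^{-2qV}$. This is $p^{-O(1)}$ when $a=O(a_*)$.

**Step 2: Above the threshold.** Put $\Phi(q)=p\,q^{1/d}(\ln(1/q))^{1-1/d}$. In both regimes, (2) and (3) give $G(P)\le p^{O(1)}e^{-\Omega(\Phi(q))}$.

The function $\Phi$ is increasing for small $q$. For fixed $\lambda$ and large $p$, we have $\Phi(\lambda a_*^2)=\Theta(\lambda^{1/d}\ln p)$, with absolute implied constants. Thus $a/a_*\to\infty$ implies $\Phi(q)/\ln p\to\infty$.

Finally, substituting $q=\Theta(p^{-2\gamma})$ into both sides of (4) gives (5). ∎

## Appendix D: Proof of Theorem 2

By symmetry, $\bar g_P=c^{-1}\mathbb E_\Delta[\Delta f_P(\theta+c\Delta)]$. For $\varphi\in\{\sin,\cos\}$,

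$$
\mathbb E\,\varphi(\theta_\sigma+c\Delta_\sigma)=\varphi(\theta_\sigma)\cos c,\qquad
\mathbb E\,\Delta_\sigma\varphi(\theta_\sigma+c\Delta_\sigma)=\varphi'(\theta_\sigma)\sin c .
$$

Applied to (A1), these give the filter identity of [12]:

$$
\bar g_P=\frac{\sin c}{c}\sum_{\text{accepted}}\pm(\cos c)^{V-1}\nabla M. \tag{D1}
$$

**Part 1.** By orthogonality, $\mathbb E\|\bar g_P\|_2^2$ is the sum in (2), with each summand multiplied by $(\tan c/c)^2(\cos c)^{2V}$. Here $1\le(\tan c/c)^2\le3$.

If $\max(a,c)=O(a_*)$, the path (C1) contributes at least $q^4e^{-O((q+c^2)p^d)}\ge p^{-O(1)}$.

For the upper bound, let $q'=\max\{q,\min(q_0,\sin^2c)\}$. Since $q\le q'$ and $(1-q)\cos^2c\le1-q'$,

$$
w(\cos c)^{2V}\le q'^K(1-q')^{V-K}.
$$

Thus $\mathbb E\|\bar g_P\|_2^2\le3N\mathcal A_{q'}(P)/q$. If $\max(a,c)/a_*\to\infty$, then $q'/a_*^2\to\infty$, and Step 2 of Appendix C applies.

**Part 2.** Fix a coordinate $\sigma$ and a path active at $\sigma$. In (D1), every other flipped site contributes at most $q$ in absolute value. Every other active, unflipped site contributes at most $\cos c\le1-q$.

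The site $\sigma$, together with the prefactor, contributes at most $1$, while its factor in $w$ is at least $q$. The summand is therefore at most $w/q$ in absolute value. Summing gives $\|\bar g_P\|_\infty\le\mathcal A_q(P)/q$, and (3) yields (6). ∎

## Appendix E: Proof of Proposition 2

For part 1, apply (B1) to a bulk $X_i$ with $s=2^{\lfloor\log_2p\rfloor}$. Then $\nu=1$, $K=2$ and $3^m\le p^d$, so $G(X_i)\ge e^{-6}q$. Sum over the bulk using Proposition 1.

For part 2, note that (1) fixes $X_n$. The path that flips only in layer $p$ has $V=p$ and $K=1$. It contributes at least $(1-q)^p$ to $G(X_n)$.

For part 3, only paths without flips have nonzero mean in (A1). Hence $\mathbb Ef_{X_i}=0$ and $\mathbb Ef_{Z_iZ_{i+1}}=(\mathbb E\cos\theta)^{V_i}$, where $V_i$ counts the active sites of the flip-free path.

Let $s$ be the largest power of two not exceeding $p-1$. Counting the pairs in (C2) with $r<s$ gives $V_i\ge\lfloor i/s\rfloor s^d$. Since $0\le\mathbb E\cos\theta\le e^{-1/p^2}$,

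$$
|\mathbb Ef_H|\le|J|\,s\sum_{l\ge0}e^{-ls^d/p^2}=O(|J|\,p^{3-d}).
$$

∎

## Appendix F: Auxiliary Materials

We use the coordinates $(t,k)$ of Appendix B. Let $Q_r$ be the square of sup-norm radius $r$ about a site $o$. For $\mathbb F_2$-valued functions, define the commuting operators

$$
\begin{aligned}
(A\varphi)(t,k)&=\varphi(t,k)+\varphi(t-1,k)+\varphi(t-1,k-1),\\
(B\varphi)(t,k)&=\varphi(t,k)+\varphi(t,k-1)+\varphi(t-1,k-1).
\end{aligned}
$$

We say that $A\varphi=0$ *in* a square if the equation holds whenever all three of its sites lie in the square, and likewise for $B$. The first lemma is a local form of the weight bound for Sierpiński codes [14].

**Lemma 1.** *If $\varphi(o)=1$, and $A\varphi=0$ or $B\varphi=0$ in $Q_{2^m-1}$, then $\varphi$ equals one at $3^m$ or more sites of that square.*

*Proof.* Exchanging the coordinates exchanges $A$ and $B$, so consider $A$. We use induction on $m$, the case $m=0$ being immediate.

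The site $o$ occurs in three equations, and each forces another of its sites to have value one. Modulo $2$, the offsets from $o$ of the two candidates are

$$
\{(1,0),(1,1)\},\qquad\{(1,0),(0,1)\},\qquad\{(1,1),(0,1)\}.
$$

No class belongs to all three pairs. Including $o$, there are therefore three sites $o'\in Q_1$, distinct modulo $2$, with $\varphi(o')=1$.

In characteristic two, $A^2$ is $A$ with all displacements doubled. Each function $u\mapsto\varphi(o'+2u)$ thus satisfies the hypothesis with $m-1$. The three resulting sets of $3^{m-1}$ sites are disjoint and lie in $Q_{2^m-1}$. ∎

The bits $x$ and $z$ can cancel in $y=x+z$. The next lemma shows that this costs at most a factor of three.

**Lemma 2.** *Let $s=2^m$. If $o$ is active, and $Q_{2s}$ lies in the circuit and contains no flip, then $Q_{2s}$ contains at least $3^{m-1}$ active sites.*

*Proof.* By (B2), $Ax=0$ and $Bz=0$ in $Q_{2s}$. Hence $\varphi:=By$ equals $Bx$ on $Q_{2s-1}$, and $A\varphi=0$ in that square.

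Suppose $\varphi(o')=1$ for some $o'\in Q_s$. Lemma 1, centered at $o'$, gives $3^m$ sites where $By=1$. Each requires an active site among its three arguments, and one active site serves at most three of them.

Otherwise $By=0$ in $Q_s$, and Lemma 1 applies to $y$ itself. ∎

**Lemma 3.** *Suppose that finitely many sites are revealed in a fixed order, grouped into consecutive slices of at most $\omega$ sites. The activity of each site is determined by earlier flips, and an active site flips with conditional probability $q$. Each slice has a target parity determined by earlier slices.*

*Let $E$ be the event that the number of flips in every slice has the target parity, and that there is either a flip or a total of at least $V_0$ active sites. Then*

$$
\Pr(E)\le(1-q)^{V_0}+2q\omega .
$$

*Proof.* There is exactly one history without flips. If it belongs to $E$, its probability is at most $(1-q)^{V_0}$.

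For any other history in $E$, consider the first slice containing a flip. The targets up to and including that slice agree with those of the flip-free history, and all earlier targets are even.

If its target is odd, it is the first odd slice of the flip-free history. That is one fixed slice, which contains a flip with probability at most $q\omega$.

If its target is even, the first flip must be followed by another in the same slice. Conditionally on the history through the first flip, this has probability at most $q\omega$. ∎
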